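# Finding the Best Dueler: The Minimax Number of Games up to an Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** One of $n$ players beats each of the others with probability at least $1/2+\epsilon$, and nothing is known about the remaining pairs. This player must be identified, with error probability at most $\delta\le 1/2$, by scheduling games between pairs. Zhang and Ross showed that $O(n\epsilon^{-2}\ln(1/\delta))$ games suffice. We prove that the smallest possible worst-case expected number of games is
$$\frac{(n-1)\ln(1/\delta)}{2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}}+\frac{(1-\delta)n}{8\epsilon^2}+O\Big(n+\frac{\ln n}{\epsilon^2}\Big),$$
uniformly in $n$, $\epsilon$ and $\delta$. The first term is the cost of ruling out the other players once the best is available as an opponent, and the second is the extra cost of searching for that opponent. When $n/\ln n\ge\epsilon^{-2}$, the formula is accurate to a bounded number of games per player at every confidence level.

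**Keywords:** best arm identification; dueling bandit; Condorcet winner; minimax policy

**MSC:** 62L10; 62F07

## 1. Introduction

There are $n\ge2$ players, and whenever $i$ meets $j$, player $i$ wins with an unknown probability $p_{i,j}=1-p_{j,i}$, independently of earlier games. For a known $\epsilon\in(0,1/2)$, call the matrix $(p_{i,j})$ *admissible* if some player $i^*$, the best player, has $p_{i^*,j}\ge1/2+\epsilon$ for all $j\ne i^*$. A policy, which may randomize, schedules games one at a time, stops after $T$ games, and names a player $J$. It is *valid* if $P(T<\infty,J=i^*)\ge1-\delta$ for every admissible matrix. We want to determine
$$V=\inf_{\text{valid policies}}\ \sup_{\text{admissible matrices}}E[T].$$

This is a best arm problem for dueling bandits. Zhang and Ross [1] treated it with knockout tournaments made of gambler's ruin matches. For $n$ a power of 2, their bound is $\frac{3n}{4\epsilon^2}(4+\ln\frac1\delta)$ games. The order $n\ln(1/\delta)$ for finding a maximum by noisy comparisons goes back to Feige et al. [2]. The closest result with an exact constant is that of Zhu et al. [3]. They assume that the players are totally ordered and that every game is an upset with the same known probability $1/2-\epsilon$. For vanishing $\delta$, they obtain the value $(1+o(1))n\ln(1/\delta)/D$, where $D=2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}$. Under the Condorcet assumption alone, bounds that depend on the matrix are given in [4–6] and, most recently, by Saad, Thuot and Verzelen [7]. These do not require $\epsilon$ to be known, but they leave constant or logarithmic factors undetermined.

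We determine $V$ up to an additive error. In particular, if $\delta\le1/2$ is held fixed while $n\to\infty$ and $\epsilon\to0$, then
$$\frac{8\epsilon^2V}{n}\to\ln\frac1\delta+1-\delta .$$
The term $1-\delta$ is invisible in a first-order analysis as $\delta\to0$, although it adds about 32% when $\delta=0.05$. It comes from the games in which the best player takes no part, whose number is known as the weak regret [8,9]. We also show that there is no further term of order $n/\epsilon$, which is the order of the cost of overshooting $n$ stopping boundaries.

Section 2 states the theorem and proves its upper bound. We first give a simple rule whose overshoots cost at most $1/\epsilon$ games per player, and then modify it so that this cost is bounded. Section 3 proves the lower bound, and Section 4 concludes.

## 2. Policies for the Condorcet Winner Model

Throughout, let $p=1/2+\epsilon$, $q=1-p$, and
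$$L=\ln(1/\delta),\qquad h=\ln(p/q),\qquad D=2\epsilon h,\qquad c=-\ln(4pq).$$
With $a=4\epsilon^2$, we have $c=\sum_{k\ge1}a^k/k$ and $D=\sum_{k\ge1}2a^k/(2k-1)$. These series and a direct calculation give
$$c<D\le2c,\qquad D\ge8\epsilon^2,\qquad D-c=2\big(p\ln(2p)+q\ln(2q)\big).\tag{1}$$
Define
$$F=\frac{(n-1)L}{D}+(1-\delta)\,n\Big(\frac1c-\frac1D\Big).$$

**Theorem 1.** *For all $n\ge2$, $0<\epsilon<1/2$ and $0<\delta\le1/2$,*
$$F-\frac{4\ln n+7}{D}\ \le\ V\ \le\ F+n\min\Big(\frac1\epsilon,\,440\Big)+\frac{2\ln n+6}{D}.$$

Because $a\le c\le a/(1-a)$ and $2a\le D\le2a/(1-a)$, the quantity $1/c-1/D$ is within 1 of $1/(8\epsilon^2)$. This gives the formula in the abstract. The theorem follows from Propositions 1–3 below.

Both of our policies keep a score for each player, which measures the evidence that this player is not the best.

**Scoring Framework**

- Initialization: each player $j$ has score $x_j=0$.
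- If $j$ currently has $w_j$ wins and $l_j$ losses, let
$$W_j=(2p)^{w_j}(2q)^{l_j},\qquad M=\frac12+\frac1{2n}\sum_jW_j .$$
- Before $i$ plays $j$, forecast that $i$ wins with probability
$$f_{i,j}=\frac12+\epsilon\,\frac{W_i-W_j}{2nM}=1-f_{j,i}.$$
- If $i$ beats $j$, add $\ln(f_{i,j}/p)$ to $x_i$ and $\ln(f_{i,j}/q)$ to $x_j$.
- A policy may follow a game with a *lottery*. This is a bounded random change of a score $x_j$ that preserves the conditional mean of $e^{x_j}$.

Likelihood ratios with a forecast in the numerator are a standard tool of sequential testing (see [10]). Keeping one test for each candidate answer, so that no union bound is needed, is also a known device (see, for instance, [11]). What matters here is that both participants are scored with the same forecast, which gives an exact identity for the sum of the scores.

The argument $t$ will indicate a value after game $t$ and its lottery, if there is one. Let $R(t)$ be the net amount that lotteries have subtracted from the scores. Let $Y(t)$ be the number of the first $t$ games played without $i^*$.

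**Lemma 1.** *However the pairs are chosen, the following hold.*

*(a) A game lowers the winner's score and raises the loser's score by less than $h$.*

*(b) $\sum_jx_j(t)+R(t)=ct+2\ln M(t)$. In particular,*
$$ct\le\sum_jx_j(t)+R(t)+2\ln2.\tag{2}$$

*(c) $E[e^{x_{i^*}(\rho)};\rho<\infty]\le1$ for every stopping time $\rho$. In particular, the probability that $x_{i^*}$ ever reaches or exceeds $x$ is at most $e^{-x}$.*

**Proof.** Part (a) holds because $q<f_{i,j}<p$.

If $i$ beats $j$, then $M$ changes by $\epsilon(W_i-W_j)/n$, so it is multiplied by $2f_{i,j}$. The game changes the sum of the scores by
$$\ln\frac{f_{i,j}^2}{pq}=c+2\ln(2f_{i,j}).$$
As $M(0)=1$ and $M\ge1/2$, this proves (b).

If $i^*$ plays $j$ and wins with probability $s\ge p$, then $e^{x_{i^*}}$ is multiplied by a factor with conditional mean
$$s\,\frac{f_{i^*,j}}p+(1-s)\,\frac{1-f_{i^*,j}}q .$$
This expression decreases in $s$ and equals 1 at $s=p$. Hence, $e^{x_{i^*}(t)}$ is a nonnegative supermartingale starting at 1, and (c) follows by optional stopping. Its last statement is Ville's inequality. □

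The next lemma reduces the problem to bounding the number of games that the best player misses.

**Lemma 2.** *If $\tau$ is a bounded stopping time at which no score exceeds the constant $\beta$, then*
$$D\,E[\tau]\le(n-1)\beta+(D-c)E[Y(\tau)]+E[R(\tau)]+2\ln(2n).$$

**Proof.** By (1), every game of $i^*$ increases $2\ln W_{i^*}$ by at least $D-c$ in conditional mean. Since $M\ge W_{i^*}/(2n)$,
$$E[2\ln M(\tau)]\ge(D-c)E[\tau-Y(\tau)]-2\ln(2n).$$
Lemma 1(c) and Jensen's inequality give $E[x_{i^*}(\tau)]\le0$, so $E[\sum_jx_j(\tau)]\le(n-1)\beta$. Now take expectations in Lemma 1(b). □

### 2.1. A Lowest Score Rule

Our first rule uses no lotteries. It follows the classical search principle of observing the most plausible candidates [12].

**Lowest Score Rule (LSR)**

- While at least two scores are below $L$, the two players with the lowest scores play, with ties broken by index.
- On stopping, choose the player with the lowest score.

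**Proposition 1.** *LSR is valid, never plays more than $(n(L+h)+2\ln2)/c$ games, and satisfies*
$$E[T]\le F+\frac n\epsilon+\frac{2\ln(4n)}D$$
*for every admissible matrix.*

**Proof.** Every player that is not chosen has a score of at least $L$, so validity follows from Lemma 1(c). No score ever exceeds $L+h$, so (2) gives the bound on $T$.

Let $X=\max_{t\le T}x_{i^*}(t)$. We claim that
$$cY(T)\le n(\min(X,L)+h)+2\ln2.\tag{3}$$
We may suppose that $Y(T)>0$, and thus that $n\ge3$. Let $s(t)$ be the third lowest score after $t$ games. The $n-2$ players who sit out game $t+1$ keep scores of at least $s(t)$, so $s(t+1)\ge s(t)$. The two participants start that game with scores of at most $s(t)$. By induction, all scores after game $t+1$ are at most $s(t)+h$.

If game $t+1$ is the last one played without $i^*$, then $s(t)\le x_{i^*}(t)\le X$ and $Y(T)\le t+1$. Applying (2) at time $t+1$ proves (3).

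By Lemma 1(c),
$$E[\min(X,L)]\le\int_0^Le^{-x}dx=1-\delta .$$
Lemma 2, with $\beta=L+h$, now gives
$$\begin{aligned}D\,E[T]&\le(n-1)(L+h)+\frac{D-c}c\big(n(1-\delta+h)+2\ln2\big)+2\ln(2n)\\&\le DF+\frac{Dnh}c+2\ln(4n).\end{aligned}$$
Finally, $h/c\le2h/D=1/\epsilon$. □

Table 1 compares our bounds with the means reported in Table 2 of [1] for the Modified Gambler's Ruin Rule (MGRR). Those means are for the matrix in which $i^*$ wins with probability $p$ and all other games are fair. The LSR bound holds for every admissible matrix.

**Table 1.** Expected number of games when $\epsilon=0.1$ and $\delta=0.05$.

| | $n=4$ | $n=8$ | $n=16$ | $n=32$ |
|---|---|---|---|---|
| MGRR, as reported in [1] | 197 | 565 | 1379 | 3113 |
| Upper bound for LSR (Proposition 1) | 266 | 517 | 1002 | 1955 |
| $F$ | 157 | 351 | 739 | 1515 |
| Lower bound on $V$ (Theorem 1) | 2 | 162 | 515 | 1257 |

### 2.2. A Modified Rule with Handicaps

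The term $n/\epsilon$ in Proposition 1 has two sources. The first is that the final scores overshoot $L$. We remove this overshoot by lotteries, which are a form of the stochastic rounding of Xu and Ramdas [13]. Another way of avoiding overshoot is given in [14].

The second source is that, while the best player sits out, its score may lag behind the others by as much as $h$. We correct this lag in a cumulative sense. Each player has an account that records its accumulated lead over the average, and a player with a negative account is kept in play longer. This is integral feedback, similar in spirit to the deficit counters used in fair queueing [15]. The winner-stays structure of the rounds is borrowed from Chen and Frazier [8].

Proposition 1 already gives the upper bound of Theorem 1 when $\epsilon>1/40$. We therefore assume in this subsection that $\epsilon\le1/40$ and $\delta\le1/2$. Then $h\le4\epsilon/(1-4\epsilon^2)<0.101$, so $6h<L$. Let $K\ge0$ be the largest integer for which $(2K+6)h\le L$.

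In addition to its score, player $j$ has a *mark* $z_j$ and an *account* $S_j$. Let $m=\frac1n\sum_jz_j$. When a player *posts* a value, its mark is replaced by that value. If this changes the average mark from $m^-$ to $m$, then every account is updated, using the new marks, by
$$S_j\leftarrow S_j+(z_j-m)(m-m^-).\tag{4}$$

**Handicap Rule (HR)**

- Initialization: all marks and accounts are 0, and player 1 is the champion.
- For round $k=1,\ldots,K$:
  - Fix, for the whole round, the handicaps $u_j=S_j/(24h)$ and the targets $b_j=2kh-u_j$.
  - The $n-1$ players who are not champion at the start of the round challenge the current champion, one after another.
  - A match ends when the score of a participant exceeds that participant's target. That player posts its score, and the other is the champion.
  - After the last match, the champion posts its target.
- Final round:
  - The $n-1$ players who are not champion again challenge in turn. A match now lasts until one participant is eliminated, and the other is the champion.
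  - Whenever a game raises the loser's score to $L-h+y$ with $y>0$, hold a lottery. With probability $\pi=(e^y-1)/(e^h-1)$, set the score to $L$ and eliminate the player. Otherwise, set the score to $L-h$.
- Choose the surviving player.

Each player posts exactly once in each of the first $K$ rounds, and nobody posts in the final round.

**Lemma 3.** *During the first $K$ rounds, the following hold.*

*(a) Marks never decrease, and no mark or score exceeds $L-h$.*

*(b) $x_j\le z_j+4h$ for every $j$, and $x_j=z_j$ unless $j$ is the champion or the current challenger.*

*(c) $|z_j-m|\le8h$ and $|S_j|\le120h^2$ for every $j$.*

*These rounds take a bounded number of games, and the final round starts with $L-8h\le m\le L$.*

**Proof.** By (4), the accounts always sum to 0, and hence so do the handicaps. We show by induction that, at the start of round $k$,
$$|u_j|\le4h,\qquad b_j-3h\le z_j\le b_j,\qquad x_j\le z_j\qquad\text{for all }j.\tag{5}$$
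This is clear for $k=1$, so suppose it holds for round $k$.

Neither participant's score exceeds its target when a match begins. By Lemma 1(a), $x_j\le b_j+h$ throughout the round, and so (2) bounds the number of games. Only the loser's score rises in a game, so exactly one participant exceeds its target when a match ends. The value posted by $j$ therefore lies in $[b_j,b_j+h]$. In particular, marks do not decrease, and $x_j\le z_j$ at the end of the round.

Throughout the round, each $z_j+u_j$ lies in $[(2k-3)h,(2k+1)h]$. So does the average of these numbers, which is $m$. Thus,
$$|z_j-m+u_j|\le4h,\qquad|z_j-m|\le8h.\tag{6}$$
At the end of round $k$, we have $2kh\le m\le(2k+1)h$. The corresponding statement holds for $k-1$, trivially so when $k=1$. Hence, the increase $\Delta$ of $m$ over the round is at most $3h$.

By (4) and (6), the change in $S_j$ over the round is $\Delta(\theta_j-u_j)$ for some $\theta_j$ with $|\theta_j|\le4h$. The next handicap is therefore
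$$u_j'=(1-\lambda)u_j+\lambda\theta_j,\qquad\lambda=\frac\Delta{24h}\le\frac18 .$$
It follows that $|u'_j|\le4h$ and $|u_j'-u_j|\le h$. The next target then lies in $[b_j+h,b_j+3h]$, while the mark lies in $[b_j,b_j+h]$. This proves (5) for the next round.

For (a), note that $b_j+h\le(2K+5)h\le L-h$. For (b), note that $x_j\le b_j+h\le z_j+4h$, and that a player leaves play only by posting its score. For (c), use (6) and
$$|S_j|\le24h\cdot4h+8h\cdot3h=120h^2 .$$
Finally, $m\ge2Kh>L-8h$ at the start of the final round, by the choice of $K$. □

It follows that every surviving player has a score of at most $L-h$ before each game of the final round. Thus, $0<y<h$ and $0<\pi<1$ in each lottery. Since $\pi e^h+1-\pi=e^y$, the lotteries preserve the mean of $e^{x_j}$, as required. No score ever exceeds $L$.

For the next two lemmas, fix a positive integer $t_0$ and let $\tau=\min(T,t_0)$.

**Lemma 4.** $E[R(\tau)^+]\le\frac12+\frac32nh^2$.

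**Proof.** Let $I$ indicate that a given lottery ends in elimination. That lottery subtracts
$$y-hI=(y-h\pi)+h(\pi-I)$$
from a score. Because $y\le e^y-1=\pi(e^h-1)$ and $h\le1$,
$$y-h\pi\le\pi(e^h-1-h)\le\pi h^2 .$$
Summing over the lotteries held by time $\tau$, we have $E[\sum\pi]=E[\sum I]\le n$. The terms $\pi-I$ are martingale differences with conditional variance at most $\pi$, so $E[(\sum(\pi-I))^2]\le n$. Consequently,
$$E[R(\tau)^+]\le nh^2+h\sqrt n\le\tfrac12+\tfrac32nh^2.\qquad\square$$

The next lemma is the purpose of the handicaps. It replaces the term $nh$ in (3) by one of order $nh^2$.

**Lemma 5.** $c\,E[Y(\tau)]\le n(1-\delta+216h^2)+E[R(\tau)^+]+3$.

**Proof.** Consider the whole run of HR, without truncation. Number the postings $1,\ldots,N$, where $N=nK$, and regard the start as posting 0. Let $m_\ell$, $z^{(\ell)}$ and $S^{(\ell)}$ be the values of $m$, $z_{i^*}$ and $S_{i^*}$ just after posting $\ell$.

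Let $B_\ell$ be the event that some game after posting $\ell$ is played without $i^*$. These events decrease in $\ell$. Let $\ell^*$ be the largest $\ell\le N$ for which $B_\ell$ occurs, with $\ell^*=0$ if there is none. Put
$$U=\begin{cases}L,&\text{if }B_N\text{ occurs},\\ m_{\ell^*},&\text{otherwise.}\end{cases}$$
We first show that
$$cY(\tau)\le nU+R(\tau)^++3.\tag{7}$$
If $B_N$ occurs, this follows from (2) at time $\tau$. Otherwise, the last game played without $i^*$, if there is one, falls between postings $\ell^*$ and $\ell^*+1$. No lottery has been held by then, and by Lemma 3(b) the scores just after that game sum to at most $nm_{\ell^*}+8h$. Since $8h+2\ln2<3$, (7) again follows from (2).

It remains to bound $E[U]$. For $0\le\mu<L$, let $\ell(\mu)$ be the first $\ell$ for which $m_\ell>\mu$, with $\ell(\mu)=N$ if there is none. Let $Z(\mu)=z^{(\ell(\mu))}$. Let $\rho$ be the first time, from posting $\ell(\mu)$ onward, at which a game without $i^*$ is about to be played. Postings and pairings are determined by the past, so $\rho$ is a stopping time.

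If $U>\mu$, then $B_{\ell(\mu)}$ occurs, and so $\rho<\infty$. At time $\rho$, either $i^*$ has been eliminated and has score $L$, or its score equals its current mark. In both cases, $x_{i^*}(\rho)\ge Z(\mu)$ by Lemma 3(a). Lemma 1(c) therefore gives
$$E\big[e^{Z(\mu)};\,U>\mu\big]\le1 .$$
Integrate the inequality $1\le e^{Z(\mu)-\mu}+\mu-Z(\mu)$ over $0\le\mu<U$ and take expectations. This yields
$$E[U]\le\int_0^Le^{-\mu}d\mu+E\Big[\int_0^U(\mu-Z(\mu))\,d\mu\Big].\tag{8}$$
If $m_{\ell-1}\le\mu<m_\ell$, then $\mu-Z(\mu)\le m_\ell-z^{(\ell)}$. By (4) and Lemma 3(c),
$$\int_0^{m_{\ell^*}}(\mu-Z(\mu))\,d\mu\le\sum_{\ell=1}^{\ell^*}(m_\ell-z^{(\ell)})(m_\ell-m_{\ell-1})=-S^{(\ell^*)}\le120h^2 .$$
If $B_N$ occurs, the last integral in (8) also includes the interval $[m_N,L)$. This interval has length at most $8h$, and on it $\mu-Z(\mu)\le\mu-m_N+8h$. It thus contributes at most $32h^2+64h^2$. Hence, $E[U]\le1-\delta+216h^2$, and the result follows from (7). □

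**Proposition 2.** *If $\epsilon\le1/40$ and $\delta\le1/2$, then HR is valid and satisfies*
$$E[T]\le F+440n+\frac{2\ln n+6}D$$
*for every admissible matrix.*

**Proof.** Apply Lemma 2 with $\beta=L$, and then Lemmas 5 and 4. Since $(D-c)/c\le1$,
$$\begin{aligned}D\,E[\tau]&\le DF+216nh^2+2E[R(\tau)^+]+3+2\ln(2n)\\&\le DF+219nh^2+2\ln n+6.\end{aligned}$$
Now $h^2/D=h/(2\epsilon)\le2/(1-4\epsilon^2)<2.006$, so $219h^2/D<440$. Letting $t_0\to\infty$ proves the bound on $E[T]$. In particular, HR stops with probability 1. It errs only if $x_{i^*}$ reaches $L$, which has probability at most $\delta$ by Lemma 1(c). □

**Remark 1.** *The constant 440 has not been optimized, and for moderate $\epsilon$ the bound for LSR is the better one. Both proofs use only that, given the past, $i^*$ wins each of its games with probability at least $p$. The results of all other games may be chosen by an adversary who sees the past.*

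## 3. A Lower Bound for All Policies

Fix a valid policy whose expected number of games is finite for every admissible matrix. We use the following models.

- Under $Q_0$, every game is fair. This model is not admissible, and the policy need not stop under it.
- Under $Q_i$, player $i$ beats every other player with probability $p$, and all other games are fair.
- Under $Q_{i,j}$, player $j$ beats every other player with probability $p$, and games not involving $j$ are as under $Q_i$.

Write $E_0$ and $E_i$ for expectations under $Q_0$ and $Q_i$. Let $Y_i$ be the total number of games played without $i$.

We first show that a game involving the best player supplies $D$ units of the required evidence, whereas any other game supplies only $c$. Let
$$d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$
We use the change of measure inequality of Kaufmann, Cappé and Garivier ([16], Lemma 1), with pairs of players as arms. Suppose that the policy stops almost surely under two models $P$ and $P'$, whose win probabilities $p_{k,l}$ and $p'_{k,l}$ lie in $(0,1)$. Let $N_{k,l}$ be the number of games between $k$ and $l$. Then, for every event $A$ determined by the time of stopping,
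$$\sum_{k<l}E_P[N_{k,l}]\,d(p_{k,l},p'_{k,l})\ge d(P(A),P'(A)).\tag{9}$$

**Lemma 6.** *For every $i$,*
$$D\,E_i[T-Y_i]+c\,E_i[Y_i]\ge(n-1)L-\ln n-2 .$$

**Proof.** For $j\ne i$, let $a_j=Q_i(J=j)$. Apply (9) to $Q_i$, $Q_{i,j}$ and the event $\{J\ne j\}$, which has probability at most $\delta$ under $Q_{i,j}$. We have $d(p,q)=D$ and $d(1/2,p)=d(1/2,q)=c/2$. Also, the binary entropy of $a_j$ is at most $a_j\ln(e/a_j)$. Hence,
$$D\,E_i[N_{i,j}]+\frac c2\sum_{k\ne i,j}E_i[N_{j,k}]\ge(1-a_j)L-a_j\ln\frac e{a_j}.$$
Sum over $j\ne i$. Each game without $i$ is counted twice, so the left side becomes that of the lemma. Since $\sum_{j\ne i}a_j\le\delta$, concavity and monotonicity of $x\ln(e/x)$ on $[0,1]$ give
$$\sum_{j\ne i}a_j\ln\frac e{a_j}\le\delta\ln\frac{en}\delta .$$
The right side is therefore at least $(n-1)L-\delta\ln n-\delta(2L+1)$, and $\delta(2L+1)\le2/e+1<2$. □

Next, we show that no valid policy can avoid playing many games without the best player.

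**Lemma 7.**
$$\frac cn\sum_{i=1}^nE_i[Y_i]\ge(1-\delta)n-3\ln n-5 .$$

**Proof.** The quantity $W_i(t)$ of Section 2 is the likelihood ratio of $Q_i$ to $Q_0$ after $t$ games. Let $\overline W(t)=\frac1n\sum_iW_i(t)$, $\gamma=c/n$ and $g_t=e^{-\gamma t}$, with $g_\infty=0$. Every game multiplies $\prod_iW_i$ by $4pq=e^{-c}$, so
$$\sum_i\ln\frac{W_i(t)}{g_t}=0 .$$
Using $x\ge1+\ln x$ twice, the second time with $x=W_i(t)/n$, we obtain for any set $A$ of players
$$\begin{aligned}\sum_{i\notin A}W_i(t)&\ge g_t\Big(n-\sum_{i\in A}\Big(1+\ln\frac{W_i(t)}{g_t}\Big)\Big)\\&\ge g_t\Big(n-|A|\ln\frac n{g_t}-\overline W(t)\Big).\end{aligned}\tag{10}$$

First take $t=T$ and $A=\{J\}$. We have $E_0[\overline W(T);T<\infty]\le1$, and $g\ln(n/g)\le\ln n+1$ for $0<g\le1$. Validity and a change of measure thus give
$$n\delta\ge\sum_iQ_i(J\ne i)=E_0\Big[\sum_{i\ne J}W_i(T);\,T<\infty\Big]\ge nE_0[g_T]-\ln n-2.\tag{11}$$

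Now take $A=A_{t+1}$, the pair chosen for game $t+1$. Because $E_0[\overline W(t);T>t]\le1$, (10) gives
$$\begin{aligned}\sum_iE_i[Y_i]&=\sum_{t\ge0}E_0\Big[\sum_{i\notin A_{t+1}}W_i(t);\,T>t\Big]\\&\ge\sum_{t\ge0}g_t\big(nQ_0(T>t)-2\ln n-2\gamma t-1\big).\end{aligned}$$
Multiply by $\kappa=1-e^{-\gamma}$, and use
$$\kappa\sum_{t\ge0}g_tQ_0(T>t)=1-E_0[g_T],\qquad\kappa\sum_{t\ge0}g_t=1,\qquad\kappa\sum_{t\ge0}\gamma t\,g_t=\frac\gamma{e^\gamma-1}\le1 .$$
Since $\kappa\le\gamma$, it follows that
$$\gamma\sum_iE_i[Y_i]\ge n-nE_0[g_T]-2\ln n-3 .$$
Substituting (11) completes the proof. □

**Proposition 3.** $V\ge F-(4\ln n+7)/D$.

**Proof.** Write
$$D\,E_i[T]=\big(D\,E_i[T-Y_i]+c\,E_i[Y_i]\big)+(D-c)E_i[Y_i].$$
Averaging over $i$ and applying Lemmas 6 and 7 gives
$$\frac Dn\sum_iE_i[T]\ge(n-1)L-\ln n-2+\frac{D-c}c\big((1-\delta)n-3\ln n-5\big).$$
By (1), the right side is at least $DF-4\ln n-7$. Each $Q_i$ is admissible, so the result follows. □

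Together with Propositions 1 and 2, this proves Theorem 1.

**Remark 2.**

- *The lower bound uses validity only under $Q_i$ and $Q_{i,j}$, and these models are strongly stochastically transitive. Theorem 1 therefore remains true if such transitivity is assumed.*
- *The term of order $n$ in Theorem 1 cannot be dropped. The models $Q_i$ and $Q_0$ agree until $i$ plays. For a uniformly chosen $i$, the probability that $i$ appears in the first $\lfloor n/8\rfloor$ games is thus at most $1/4$, and the probability that $i$ is chosen without having played is at most $1/n$. For $n\ge8$ and $\delta\le1/2$, this forces $T>n/8$ with probability at least $1/8$, so $V\ge n/64$. On the other hand, $F$ and $1/D$ tend to 0 as $\epsilon\to1/2$.*

## 4. Conclusions

For the Condorcet model of [1], we have determined the minimax expected number of games to within $O(n+\epsilon^{-2}\ln n)$, uniformly over $\delta\le1/2$. About $(n-1)\ln(1/\delta)$ units of evidence must be collected. In the hardest case, a game with the best player supplies $D$ units and any other game supplies $c$. About $(1-\delta)n/c$ games of the second kind are unavoidable. A rule that always pairs the two lowest scores attains the resulting total apart from overshoot and a term of order $\epsilon^{-2}\ln n$. Handicaps and lotteries reduce the cost of overshoot to a bounded number of games per player.

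We have not determined whether the factor $\ln n$ in the remainder is necessary. That part of the remainder dominates when the number of players is small compared with $\epsilon^{-2}$.
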